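# ADMM-EM for $L_1$-Norm Regularized Weighted Least Squares PET Reconstruction: A Counterexample for Every Number of Inner Iterations and a Convergent Variant

Claude

*Autonomous unpublished manuscript*

The ADMM-EM method of Teng, Sun, Guo, and Kang treats the image subproblem of the alternating direction method of multipliers (ADMM) by a multiplicative update. They proved that this update converges on one fixed, strictly convex subproblem. They left open the convergence of the simplified method, which makes one update per outer iteration. We show that the answer depends on how a vector in the update is split into nonnegative parts, a choice that the method leaves free. For the splitting into positive and negative parts, we give a strictly convex three-pixel problem on which, for all small penalty parameters and every fixed number of inner iterations, the method fails to converge to the minimizer. For a splitting that keeps the numerator of the update constant and sufficiently large, the simplified method converges from any positive image, for every penalty parameter and without strict convexity, provided every pixel is observed. The same holds for every fixed number of inner iterations if the outer step uses their average. Averaging is unnecessary when the system matrix has full column rank and the penalty parameter is small. In these cases the convergence is linear exactly when the problem has a strictly complementary solution.

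## 1. Introduction

In positron emission tomography (PET), an activity image $X\in\mathbb R^N$ is estimated from projections $Y\approx PX+S$. The system matrix $P$, the data $Y$, and the background $S$ are nonnegative. A common edge-preserving estimate solves

$$\min_{X\ge0}\ J(X)=F(X)+\beta\|RX\|_1,\qquad F(X)=\|PX+S-Y\|_\Sigma^2. \tag{1}$$

Here $\|v\|_\Sigma^2=v^\top\Sigma v$, the matrix $\Sigma$ is diagonal and positive definite, $\beta>0$, and $R\in\mathbb R^{L\times N}$ may have entries of both signs.

ADMM introduces the variable $V=RX$, a scaled multiplier $\mu$, and a penalty parameter $\rho>0$. Its expensive step is

$$\min_{X\ge0}\ \Phi_C(X)=F(X)+\frac\rho2\|RX+C\|^2,\qquad C=\mu-V. \tag{2}$$

Teng et al. [1] derived an EM-type multiplicative update for (2). Their main result [1, Theorems A.6–A.8] states that, with $C$ fixed, the update converges to the solution of (2) if the start is positive, $P$ has no zero column, and $\Phi_C$ is strictly convex. In an actual reconstruction, $C$ changes after finitely many updates. Convergence of the simplified algorithm, which changes $C$ after every update, is left open in [1]. Short EM-type inner loops remain in use in ADMM methods for PET [2, 3].

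Classical theory allows inexact subproblems when the errors are summable [4]. A fixed number of inner steps is known to suffice for suitable linear solvers [5] and, under strong convexity, for sufficiently many proximal gradient steps [6]. Chen and Loris [7] obtain a convergent nested primal–dual method by warm-starting and averaging the inner iterates. These arguments use a fixed Euclidean metric, whereas the metric of a multiplicative update varies and degenerates as pixels approach zero.

Multiplicative methods such as ISRA [8] are naturally studied with the Kullback–Leibler divergence, as Eggermont [9] did for a fixed objective. Primal–dual methods with exact Bregman steps have an ergodic $O(1/t)$ rate [10]. Near the boundary, entropic methods can be linear or sublinear according to the sharpness of the solution [11]. Recent work proves last-iterate convergence of optimistic multiplicative weights [12], its linear convergence in matrix games [13], and linear convergence of a Bregman ADMM for optimal transport [14]. The last two settings are linear programs, which always have strictly complementary solutions. None of these results covers ADMM-EM.

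In this paper we study the complete ADMM-EM iteration. Theorem 3 replaces convergence on one strictly convex subproblem by convergence to a solution of (1), and it characterizes the problems on which the rate is linear. It requires a splitting with a large constant numerator. For more than one inner step it also requires averaging or a bound on $\rho$. Theorem 4 shows that the splitting cannot be left arbitrary. With the most natural splitting and small $\rho$, a single problem defeats every fixed number of inner steps, and even some exponentially growing numbers.

We borrow the use of the Kullback–Leibler divergence together with objective descent from [9], and the averaging device from [7]. Deriving a linear rate from strict complementarity of the limit is also the strategy of [13, 14].

## 2. Methodology

Put

$$Q=2P^\top\Sigma P,\qquad b=2P^\top\Sigma Y,\qquad H=Q+\rho R^\top R.$$

Thus $Q$ and $H$ are the Hessians of $F$ and $\Phi_C$. Inequalities and absolute values of vectors are componentwise, and $\mathbf 1$ is a vector of ones.

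*2.1. Multiplicative Update Rule.* Write $R=\bar R-\hat R$ and $C=\bar C-\hat C$ with all four terms nonnegative, and let $A=\bar R+\hat R$. The update (22) of [1] is

$$X_j^+=X_j\,\frac{n_j}{d_j}, \tag{3}$$

where

$$\begin{aligned}n&=b+\rho A^\top(AX+\bar C+\hat C),\\ d&=2P^\top\Sigma(PX+S)+2\rho\bar R^\top(\bar RX+\bar C)+2\rho\hat R^\top(\hat RX+\hat C).\end{aligned} \tag{4}$$

Direct calculation gives $d=n+\nabla\Phi_C(X)$ and $d\ge QX$.

*2.2. Two Splittings.* The derivation in [1] allows any nonnegative splitting. The *minimal splitting* uses positive and negative parts:

$$\bar R=R_+,\quad \hat R=R_-,\quad \bar C=C_+,\quad \hat C=C_-. \tag{5}$$

For the *level splitting*, fix $\bar R$ and $\hat R$ so that $A$ has no zero column. This can always be arranged by adding the same nonnegative matrix to both. Given $\nu>0$, use at the current image $X$

$$\bar C=\tfrac12(\nu\mathbf 1-AX+C),\qquad \hat C=\tfrac12(\nu\mathbf 1-AX-C). \tag{6}$$

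The numerator is then the constant vector $n=b+\rho\nu A^\top\mathbf 1$. No additional products with $P$ or $P^\top$ are needed for the update.

With $u_j=(b+\beta A^\top\mathbf 1)_j/Q_{jj}$, we say that $X$ *passes the test* if

$$AX+|C|\le\nu\mathbf 1,\qquad \min(n_j,d_j)\ge23\|H\|\max(X_j,u_j)\quad\text{for all }j. \tag{7}$$

The first condition makes (6) nonnegative.

*2.3. Plain and Averaged ADMM.*

*Algorithm 1* (ADMM-EM). Choose $X^0>0$, $\mu^0$, and positive integers $K_t$. Put $Z^0=X^0$. For $t=0,1,\dots$:

1. Set $V_i^{t+1}=\big(|(RZ^t+\mu^t)_i|-\beta/\rho\big)_+\operatorname{sgn}(RZ^t+\mu^t)_i$ and $C^t=\mu^t-V^{t+1}$.
2. Starting from $X^{t,0}=X^t$, compute $X^{t,1},\dots,X^{t,K_t}$ by (3) with $C=C^t$. Set $X^{t+1}=X^{t,K_t}$.
3. Set $Z^{t+1}=X^{t+1}$ (*plain version*) or $Z^{t+1}=K_t^{-1}\sum_{k=1}^{K_t}X^{t,k}$ (*averaged version*).
4. Set $\mu^{t+1}=\mu^t+RZ^{t+1}-V^{t+1}$.

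The plain version is Algorithm 3 of [1] with prescribed inner iteration counts. For $K_t=1$, both versions are the simplified Algorithm 4 of [1].

## 3. Convergence

A *KKT pair* of (1) is a pair $(x^*,y^*)$ such that, with $g^*=\nabla F(x^*)+R^\top y^*$,

$$x^*\ge0,\qquad y^*\in\beta\,\partial\|\cdot\|_1(Rx^*),\qquad x_j^*g_j^*=0\ \text{ for all }j,\qquad g^*\ge0. \tag{8}$$

It is *strictly complementary* if $x^*+g^*>0$. An image minimizes (1) exactly when it belongs to a KKT pair.

*Assumption 2.*

1. The start $X^0$ is positive, and $P$ has no zero column.
2. The level splitting is used, and $K_t=K$ is constant.
3. Either the averaged version is used, or the plain version is used and $10\rho R^\top R\preceq Q$.

The third condition is no restriction when $K=1$. If $P$ has full column rank, its matrix inequality holds for all small $\rho$. Minimizers exist because $\|X\|_Q^2\ge\sum_jQ_{jj}X_j^2$ for $X\ge0$, but they need not be unique.

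**Theorem 3.** *Let $\beta,\rho>0$ and let Assumption 2 hold. There is a number $\nu_0$, independent of $K$, such that for $\nu\ge\nu_0$ all iterates $X^{t,k}$, $0\le k\le K$, pass the test (7) with $C=C^t$. Whenever all iterates pass the test, the following statements hold.*

1. *The sequence $(X^t,\rho\mu^t)$ converges to a KKT pair $(x^\infty,y^\infty)$, and $V^t\to Rx^\infty$. The support of $x^\infty$ contains the support of every minimizer.*
2. *For some $c$ independent of $K$ and $T$,*
$$J\Big(\frac1T\sum_{t=1}^TZ^t\Big)-J(x^\infty)\le\frac cT\qquad(T\ge1).$$
3. *If (1) has a strictly complementary KKT pair, then $(X^t,\mu^t)$ converges R-linearly, that is, its error is $O(\gamma^t)$ for some $\gamma<1$. Otherwise,*
$$\sum_t\|X^t-x^\infty\|=\infty.$$

The number $\nu_0$ depends on the data, $\rho$, and the start, but it need not be known. One may double $\nu$ and restart from $(X^0,\mu^0)$ whenever (7) fails. The theorem shows that only finitely many restarts occur. All proofs are in the appendix.

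## 4. A Three-Pixel Counterexample

For small $\varepsilon>0$, take $\beta=1$ and

$$\begin{gathered}P=\begin{pmatrix}1&1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad R=\begin{pmatrix}1+\varepsilon&1-\varepsilon&-2\\1-\varepsilon&1+\varepsilon&-2\end{pmatrix},\qquad 2\Sigma=\operatorname{diag}(1,\varepsilon^2,\varepsilon^{-1}),\\ S=(0,\ 3\varepsilon^{-2},\ 0)^\top,\qquad Y=(2-\varepsilon,\ 3\varepsilon^{-2}+2\varepsilon^{-1}+1,\ 1)^\top.\end{gathered} \tag{9}$$

Since $P$ is invertible, $F$ and every $\Phi_C$ are strictly convex, so the assumptions of [1] hold. Moreover, $R\mathbf 1=0$ and $\nabla F(\mathbf 1)=(-\varepsilon,\varepsilon,0)^\top$. Hence the uniform image $\mathbf 1$ is the unique minimizer, with multiplier $y^*=(\tfrac12,-\tfrac12)^\top$.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0<\rho\le\varepsilon^2$. Suppose that*

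$$\|X^0-\mathbf 1\|_\infty\le\varepsilon,\qquad\|\rho\mu^0\|_\infty\le\varepsilon,\qquad K_t\le K_{t+1}\le(1+\rho\varepsilon^2)K_t.$$

*Then, on problem (9) with the minimal splitting, both versions of Algorithm 1 satisfy*

$$\min(X_1^t,X_2^t)\le3\exp\Big(-\frac{K_t}{5600\rho}\Big)$$

*for infinitely many $t$. In particular, $X^t$ does not converge to the minimizer.*

The theorem covers every constant $K_t$, including the simplified algorithm. For large $K_0$ it also covers counts that grow exponentially with a base close to one. The algorithm may even start at the minimizer itself, with $\mu^0=0$.

For constant $K_t$ and sufficiently small $\rho$, Theorem 3 applies to the same problem. Changing only the splitting then turns failure into linear convergence, in both versions.

The mechanism is as follows. Pixels 1 and 2 take turns being exponentially small. While pixel 2 is small, its numerator increases, so it recovers more slowly than it decayed and the multiplier overshoots. Pixel 1 has the opposite effect, but more weakly, because $b_1>b_2$. Additional inner steps accelerate decay and recovery equally, so they do not remove the delay.

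## 5. Conclusion

The simplified ADMM-EM method can fail with the minimal splitting, and it converges with a sufficiently large level splitting. Longer inner loops of fixed length do not repair the failure. Under Assumption 2 they preserve convergence, and the existence of a strictly complementary solution decides whether the rate is linear.

Two cases are not settled here. The operator in (9) is a perturbed second difference, so Theorem 4 does not decide the behavior of the minimal splitting for first-difference total variation. Theorem 3 does not cover the plain version with $K>1$ and arbitrary $\rho$. Also, a large $\nu$ shortens the steps, and we make no claim about practical running time.

## Appendix

Let $\Pi$ be the projection onto $[-\beta,\beta]^L$, and let $\mathcal N(y)$ be the normal cone of this box at $y$. Thus $v\in\mathcal N(y)$ exactly when $y\in\beta\,\partial\|\cdot\|_1(v)$, and then $\langle y,v\rangle=\beta\|v\|_1$. Put

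$$r^t=RZ^t,\qquad y^t=\rho(C^t+r^t),\qquad e^t=r^t-V^{t+1},\qquad\Phi_t=\Phi_{C^t}.$$

For either splitting, Algorithm 1 gives

$$y^t=\Pi(\rho r^t+\rho\mu^t),\quad V^{t+1}\in\mathcal N(y^t),\quad\mu^t=y^t/\rho-e^t,\quad C^{t+1}=C^t+e^{t+1}, \tag{A.1}$$

$$y^{t+1}=\Pi\big(y^t+\rho(2r^{t+1}-r^t)\big),\qquad\nabla\Phi_t(X)=\nabla F(X)+R^\top y^t+\rho R^\top(RX-r^t). \tag{A.2}$$

### Proof of Theorem 3

Assumption 2 is in force in this part. Call $(x^*,y^*)$ *stationary* if it satisfies (8) except possibly for $g^*\ge0$. For such a pair,

$$F(X)+\langle y^*,RX\rangle-J(x^*)=\langle g^*,X\rangle+\tfrac12\|X-x^*\|_Q^2. \tag{A.3}$$

Also $x^*\le u$, because $x_j^*>0$ implies $0=g_j^*\ge Q_{jj}(x_j^*-u_j)$.

Fix a stationary *reference pair*. A tilde denotes deviation from it:

$$\tilde X=X-x^*,\quad\tilde Z=Z-x^*,\quad\tilde y=y-y^*,\quad\tilde V=V-Rx^*,\quad\tilde C=C-y^*/\rho+Rx^*.$$

For $X\ge0$ that is positive on the support of $x^*$, let

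$$D(X)=\sum_jn_j\Big(x_j^*\log\frac{x_j^*}{X_j}-x_j^*+X_j\Big),\qquad B(X)=D(X)-\tfrac12\|\tilde X\|_H^2,$$

where the logarithmic term is zero if $x_j^*=0$.

An inner step with gradient $g=\nabla\Phi_t(X)$ satisfies

$$n_j(X_j^+-X_j)=-g_jX_j^+,\qquad\Phi_t(X)-\Phi_t(X^+)=\sum_j\frac{X_jg_j^2}{d_j}-\tfrac12\|X^+-X\|_H^2. \tag{A.4}$$

If $d_j\ge22\|H\|X_j$ for all $j$, then $\sum_jX_jg_j^2/d_j\ge22\|H\|\|X^+-X\|^2$, so the step does not increase $\Phi_t$.

Let $m_t$ and $h_t$ be the sums of $\sum_jX_jg_j^2/d_j$ and of $\|X^+-X\|_H^2$, respectively, over the $K$ steps of outer iteration $t$. Define

$$\begin{aligned}
p_t&=\rho\|RX^t-r^t\|^2,\\
U_t&=\tfrac1KB(X^t)+\tfrac\rho2\|\tilde C^t\|^2,\\
E_t&=F(X^t)+\langle y^t,RX^t\rangle+\tfrac12p_t-J(x^*),\\
W_t&=U_t+\tfrac1{12K}\big(E_t+2\rho\|e^t\|^2+6p_t\big),\\
\Gamma_t&=\langle g^*,Z^{t+1}\rangle+\tfrac14\|\tilde Z^{t+1}\|_Q^2+\langle\tilde y^{t+1},\tilde V^{t+2}\rangle.
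\end{aligned} \tag{A.5}$$

The last term of $\Gamma_t$ is nonnegative by monotonicity of $\mathcal N$. Hence $\Gamma_t\ge0$ for a KKT reference pair.

**Lemma A.1.** *Let $X^t\ge0$ be positive on the support of $x^*$. Suppose the second condition in (7) holds at $X^{t,0},\dots,X^{t,K}$ with $22$ in place of $23$. Then*

$$W_t-W_{t+1}\ge\Gamma_t+\tfrac1{24K}\big(m_t+p_t+\rho\|e^t\|^2\big), \tag{A.6}$$

*and, for $i=t,t+1$, we have $D(X^i)\ge11\|H\|\|\tilde X^i\|^2$ and*

$$W_i\ge\tfrac1{2K}D(X^i)+\tfrac\rho3\|\tilde C^i\|^2+\tfrac1{12K}\big(\langle g^*,X^i\rangle+p_i+\rho\|e^i\|^2\big). \tag{A.7}$$

*Proof.* (1) *An identity for $U_t$.* By (A.4), one step satisfies

$$D(X)-D(X^+)=\langle g,\tilde X^+\rangle+\sum_jx_j^*\big(g_j-n_j\log(1+g_j/n_j)\big).$$

The last sum is nonnegative. Let $\ell_t$ be its total over the $K$ steps. Since $\nabla\Phi_t(X^+)=g+H(X^+-X)$, summation gives

$$\Theta_t:=\frac1K\sum_{k=1}^K\langle\nabla\Phi_t(X^{t,k}),\tilde X^{t,k}\rangle=\frac1K\Big(B(X^t)-B(X^{t+1})+\frac{h_t}2-\ell_t\Big). \tag{A.8}$$

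Write $Z=Z^{t+1}$ and $\omega=\rho\langle\tilde C^t+R\tilde Z,R\tilde Z\rangle$. Then

$$\langle\nabla\Phi_t(Z),\tilde Z\rangle=\langle g^*,Z\rangle+\|\tilde Z\|_Q^2+\omega.$$

The relations $C^{t+1}-C^t=e^{t+1}=R\tilde Z-\tilde V^{t+2}$ and $\tilde y^{t+1}=\rho(\tilde C^{t+1}+R\tilde Z)$ give

$$\tfrac\rho2\|\tilde C^t\|^2-\tfrac\rho2\|\tilde C^{t+1}\|^2=-\omega+\langle\tilde y^{t+1},\tilde V^{t+2}\rangle+\tfrac\rho2\|e^{t+1}\|^2.$$

With $\Lambda_t=\Theta_t-\langle\nabla\Phi_t(Z),\tilde Z\rangle$, we obtain

$$U_t-U_{t+1}=\Gamma_t+\tfrac34\|\tilde Z\|_Q^2+\Lambda_t+\tfrac\rho2\|e^{t+1}\|^2+\tfrac1K\big(\ell_t-\tfrac12h_t\big). \tag{A.9}$$

(2) *A bound for $\Lambda_t$.* Let $s_t=\rho\sum_{k=1}^K\|R(X^{t,k}-Z)\|^2$. In the averaged version,

$$\Lambda_t=\frac1K\sum_{k=1}^K\|X^{t,k}-Z\|_H^2\ge\frac{s_t}K.$$

In the plain version, expansion of the quadratic $\Phi_t$ gives

$$\Lambda_t=\frac1K\sum_{k=1}^K\Big(\Phi_t(X^{t,k})-\Phi_t(Z)+\tfrac12\|\tilde X^{t,k}\|_H^2\Big)-\tfrac12\|\tilde Z\|_H^2. \tag{A.10}$$

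Here $\Phi_t(X^{t,k})\ge\Phi_t(Z)$. The condition $10\rho R^\top R\preceq Q$ implies

$$\tfrac12\|\tilde X^{t,k}\|_H^2\ge2\rho\|R\tilde X^{t,k}\|^2\ge\rho\|R(X^{t,k}-Z)\|^2-2\rho\|R\tilde Z\|^2$$

and $2\rho\|R\tilde Z\|^2+\frac12\|\tilde Z\|_H^2\le\frac34\|\tilde Z\|_Q^2$. Thus $\Lambda_t+\frac34\|\tilde Z\|_Q^2\ge s_t/K$ in both versions.

(3) *The change of $E_t$.* The function

$$\phi_t(X)=F(X)+\langle y^t,RX\rangle+\tfrac\rho2\|RX-r^t\|^2$$

differs from $\Phi_t$ by a constant, so $\phi_t(X^{t+1})-\phi_t(X^t)=-m_t+h_t/2$.

Put $a=r^{t+1}-r^t$ and $q=RX^{t+1}-r^{t+1}$. Then

$$y^{t+1}-y^t=\rho(e^{t+1}+a),\qquad RX^{t+1}-V^{t+1}=q+a+e^t.$$

Since $\langle y^{t+1}-y^t,V^{t+1}\rangle\le0$,

$$\begin{aligned}\phi_{t+1}(X^{t+1})-\phi_t(X^{t+1})&\le\rho\Big(\langle e^{t+1},q+a+e^t\rangle+\langle a,e^t\rangle+\tfrac12\|a\|^2\Big)\\&\le\rho\Big(\tfrac32\|e^{t+1}\|^2+\|e^t\|^2+\tfrac32\|a\|^2+\tfrac12\|q\|^2\Big).\end{aligned}$$

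We have $\rho\|q\|^2=p_{t+1}\le s_t$. The decomposition

$$a=R(Z-X^{t,1})+R(X^{t,1}-X^t)+(RX^t-r^t)$$

gives $\rho\|a\|^2\le3(s_t+h_t+p_t)$. Therefore

$$E_{t+1}-E_t\le-m_t+5h_t+5s_t+\tfrac92p_t+\tfrac32\rho\|e^{t+1}\|^2+\rho\|e^t\|^2.$$

Together with (A.9) and step (2), this yields

$$12K(W_t-W_{t+1}-\Gamma_t)\ge m_t-11h_t+s_t+\tfrac32p_t+\rho\|e^t\|^2+\big(6K-\tfrac72\big)\rho\|e^{t+1}\|^2.$$

Since $m_t\ge22h_t$, (A.6) follows.

(4) *The lower bounds.* We omit the time index. The inequality

$$x\log(x/x')-x+x'\ge\frac{(x-x')^2}{2\max(x,x')}$$

and $x^*\le u$ give $D(X)\ge11\|H\|\|\tilde X\|^2$.

Let $q=RX-r$, so that $\tilde y=\rho(\tilde C+R\tilde X-q)$ and $RX-V=q+e$. By (A.3) and $\langle\tilde y,V\rangle\ge0$,

$$\begin{aligned}E&\ge\langle g^*,X\rangle+\rho\langle\tilde C+R\tilde X-q,q+e\rangle+\tfrac12p\\&\ge\langle g^*,X\rangle-2\rho\|\tilde C\|^2-2\|\tilde X\|_H^2-\tfrac32p-\rho\|e\|^2.\end{aligned}$$

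Substitution into (A.5) proves (A.7). $\square$

**Lemma A.2.** *There is a $\nu_0$, independent of $K$, such that all iterates pass (7) when $\nu\ge\nu_0$.*

*Proof.* Use a KKT reference pair and let $\nu\ge1$. Constants $c$ in this proof are independent of $K$, $\nu$, and $t$. By definition, $W_0\le c\nu$.

Suppose all outer iterations before $t\ge1$ pass the test. Lemma A.1 gives $0\le W_i\le W_0$ and $\|C^i\|^2\le c\nu$ for $i\le t$. It also gives $B(X^t)\ge0$ and

$$K^{-1}\big(D(X^{t-1})+h_{t-1}/2\big)\le3W_0.$$

By descent, convexity, and (A.8),

$$F(X^t)\le\Phi_{t-1}(X^t)\le\Phi_{t-1}(x^*)+\Theta_{t-1}\le c\nu.$$

As $F$ grows quadratically on the nonnegative orthant, $\|X^t\|^2\le c\nu$, and hence $\Phi_t(X^t)\le c\nu$. The bounds on $C^t$ and $\Phi_t(X^t)$ also hold for $t=0$.

Consequently every $X\ge0$ with $\Phi_t(X)\le\Phi_t(X^t)$ satisfies

$$\|X\|+\|C^t\|+\|\nabla\Phi_t(X)\|\le c\sqrt\nu.$$

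On the other hand, $n_j\ge\rho\nu(A^\top\mathbf 1)_j$ grows linearly in $\nu$. So all such $X$ pass (7) once $\nu$ exceeds a threshold independent of $K$ and $t$. A step from a point that passes does not increase $\Phi_t$. Induction on $k$ and then on $t$ completes the proof. $\square$

From now on, assume that all iterates pass (7). Constants may depend on $K$ and $\nu$ unless stated otherwise.

*Proof of Theorem 3(1).* The iterates $(X^t,y^t)$ are bounded by (7) and (A.1). Lemma A.1 with a KKT reference pair gives $m_t\to0$, $p_t\to0$, and $e^t\to0$. In particular, the inner steps tend to zero. By (A.1) and (A.2), every accumulation point $(\bar x,\bar y)$ is stationary. Write $\bar g=\nabla F(\bar x)+R^\top\bar y$.

For every minimizer $x^*$, the sequence $D(X^t)$ is bounded. Hence the support of $\bar x$ contains that of $x^*$, and $\langle\bar g,x^*\rangle=0$. Applying (A.3) to $(\bar x,\bar y)$ at $X=x^*$ gives $J(x^*)\ge J(\bar x)$, so $\bar x$ is a minimizer. All accumulation points therefore have the same support $I$, the union of the supports of all minimizers. It follows that

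$$\sigma_t:=\sum_{j\notin I}X_j^t\longrightarrow0.$$

Now take one accumulation point $(\bar x,\bar y)$ as the reference pair. Let $I_-=\{j:\bar g_j<0\}$, which is disjoint from $I$. There is a ball around $(\bar x,\bar y)$ such that, for large $t$ with $(X^t,y^t)$ in the ball, all inner gradients satisfy $g_j\le\bar g_j/2$ for $j\in I_-$. For these $t$, (A.6) and (A.4) give

$$W_{t+1}-W_t\le\sum_{j\in I_-}|\bar g_j|Z_j^{t+1}\le2\sum_{j\in I_-}n_j(X_j^{t+1}-X_j^t).$$

If $t_1$ is large and the iterates $t_1,\dots,t-1$ lie in the ball, summation and (A.7) give

$$\|(X^t,y^t)-(\bar x,\bar y)\|^2\le c\big(|W_{t_1}|+\sigma_t\big),$$

with $c$ independent of $t_1$ and $t$. Along a subsequence converging to $(\bar x,\bar y)$ we have $W_{t_1}\to0$. Taking $t_1$ far along this subsequence, induction shows that the iterates never leave the ball. The same bound then shows that the whole sequence converges to $(\bar x,\bar y)$.

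For $j\in I_-$, the positive sequence $X_j^t$ would eventually increase, although it tends to zero. Thus $I_-$ is empty and the limit is a KKT pair. The statements about $\mu^t$ and $V^t$ follow from $e^t\to0$ and $p_t\to0$. $\square$

*Proof of Theorem 3(2).* Use a fixed KKT reference pair. From (A.3), $\beta\|V^{t+2}\|_1=\langle y^{t+1},V^{t+2}\rangle$, and $\langle\tilde y^{t+1},Rx^*\rangle\le0$, we get

$$F(Z^{t+1})+\beta\|V^{t+2}\|_1-J(x^*)+\langle y^*,e^{t+1}\rangle\le2\Gamma_t.$$

Sum over $0\le t<T$ and use $\sum_t\Gamma_t\le W_0$ and $\sum_{t=1}^Te^t=C^T-C^0$. By convexity,

$$J\Big(\frac1T\sum_{t=1}^TZ^t\Big)-J(x^*)\le\frac{2W_0+2\beta\|C^T-C^0\|_1}{T}.$$

The quantity $W_0$ is bounded independently of $K$, and $\|\tilde C^t\|^2\le3W_0/\rho$ by (A.7). $\square$

For the last assertion, regard one outer iteration as a map $\mathcal T$ on states $\xi^t=(X^t,r^t,\mu^t)$. It is Lipschitz near the limit $\xi^\infty$. Let $\mathcal M$ consist of the states $(x^*,Rx^*,y^*/\rho)$ in a small closed ball around $\xi^\infty$ for which $(x^*,y^*)$ is stationary and $x^*$ has support $I$. These states are fixed points of $\mathcal T$. Put $\delta_t=\operatorname{dist}(\xi^t,\mathcal M)$.

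We use Robinson's theorem [15]: if the graph of a set-valued map $\Xi$ between Euclidean spaces is a finite union of convex polyhedra, then there is a $c$ such that, for all small $a$, every point of $\Xi(a)$ lies within $c\|a\|$ of $\Xi(0)$.

**Lemma A.3.** *There are an integer $i_0\ge1$ and a constant $c$ such that $\delta_{t+i_0}\le\frac12\delta_t+c\sigma_t$ for all large $t$.*

*Proof.* First consider states $\xi$ near $\xi^\infty$ with $X_j=0$ for $j\notin I$. This condition is preserved by $\mathcal T$. By continuity, Lemma A.1 applies to them with any reference state $\xi^*\in\mathcal M$. Here $\langle g^*,X\rangle=0$ and $\Gamma\ge0$.

Uniformly in $\xi^*$, the value $W$ is bounded above and below by positive multiples of $\|\xi-\xi^*\|^2$. The lower bound follows from (A.7) and (A.1). For the upper bound, the coordinates in $I$ are bounded away from zero, so $D(X)\le c\|\tilde X\|^2$. Also, (A.3) and $\langle\tilde y,Rx^*\rangle\le0$ give

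$$E\le\tfrac12\|\tilde X\|_Q^2+\langle\tilde y,R\tilde X\rangle+\tfrac12p.$$

Apply Robinson's theorem to

$$\Xi(a,a')=\big\{(x,y):\ x_j=0\ (j\notin I),\ \ (\nabla F(x)+R^\top y)_I=a,\ \ Rx-a'\in\mathcal N(y)\big\}.$$

By (A.1) and (A.2), the pair $(X,y)$ belongs to $\Xi(a,a')$ for some $a,a'$ with $\|a\|^2+\|a'\|^2\le c(m+p+\rho\|e\|^2)$. Hence

$$\operatorname{dist}(\xi,\mathcal M)^2\le c\big(m+p+\rho\|e\|^2\big).$$

By (A.6), each application of $\mathcal T$ therefore multiplies $\inf_{\xi^*\in\mathcal M}W$ by at most a fixed factor less than one. So there is an $i_0$ such that $\mathcal T^{i_0}$ at least halves the distance to $\mathcal M$, for all these states sufficiently near $\xi^\infty$.

Setting $X_j^t=0$ for $j\notin I$ changes $\xi^t$ by at most $\sigma_t$. The lemma follows because $\mathcal T^{i_0}$ is Lipschitz near $\xi^\infty$. $\square$

*Proof of Theorem 3(3).* Let $g^\infty=\nabla F(x^\infty)+R^\top y^\infty$ and $I_0=\{j\notin I:g_j^\infty=0\}$. For every $j$,

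$$\frac{X_j^{t+1}}{X_j^t}\longrightarrow\Big(\frac{n_j}{n_j+g_j^\infty}\Big)^K.$$

Thus the pixels outside $I\cup I_0$ decay geometrically.

Suppose $I_0$ is empty. Then the limit is strictly complementary, and $\sigma_t$ decays geometrically. So does $\delta_t$, by Lemma A.3. Since $\|\xi^{t+1}-\xi^t\|\le c\delta_t$, the convergence is R-linear.

Suppose $I_0$ is not empty. Then $\sigma_{t+1}/\sigma_t\to1$. Every geometrically decaying sequence is therefore $o(\sigma_t^2)$, and dividing the inequality of Lemma A.3 by $\sigma_{t+i_0}$ shows that $\delta_t=O(\sigma_t)$. Take the limit as the reference pair. Then $U_t\to0$ and

$$\sigma_t+\|\tilde X^t\|^2+\|\tilde C^t\|^2\le cU_t.$$

We bound the terms of (A.9) from above for large $t$.

(a) Let $x'$ be the image in a state of $\mathcal M$ nearest to $\xi^t$. Since that state is a fixed point, the quantities $X^{t,k}-x'$, $e^{t+1}$, and the inner gradient components in $I$ are $O(\delta_t)$. Applying (A.3) in both directions to the two stationary pairs gives $Qx'=Qx^\infty$. Hence $\ell_t$, $\|e^{t+1}\|^2$, $\|\tilde X^{t,k}\|_Q^2$, and $\|\tilde Z^{t+1}\|_Q^2$ are $O(\sigma_t^2)$.

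(b) The term $\langle g^\infty,Z^{t+1}\rangle$ decays geometrically.

(c) The term $\langle\tilde y^{t+1},\tilde V^{t+2}\rangle$ vanishes. Indeed, if $V_i^{t+2}\ne0$, then $y_i^{t+1}=\pm\beta$, which for large $t$ forces $y_i^{t+1}=y_i^\infty$. If $V_i^{t+2}=0$ and $t$ is large, then $(Rx^\infty)_i=0$.

(d) In the averaged version, $\Lambda_t=O(\delta_t^2)$. In the plain version, (A.10), (a), and $H\preceq2Q$ give $\Lambda_t\le m_t+O(\sigma_t^2)$. For $j\in I_0$, the inner gradient is $g_j=(H\tilde X^{t,k}+\rho R^\top\tilde C^t)_j=O(\sqrt{U_t})$. Together with (a) and the geometric decay outside $I\cup I_0$, this gives $m_t=O(\sigma_tU_t)$.

Consequently $U_{t+1}\ge(1-c\sigma_t)U_t$ for large $t$. Since $U_t$ is positive and tends to zero, $\sum_t\sigma_t=\infty$. This implies $\sum_t\|X^t-x^\infty\|=\infty$.

Finally, suppose some KKT pair $(x^*,y^*)$ is strictly complementary. Then $g_j^*>0$ for all $j\notin I$. With this reference pair, $X^{t+1}\le KZ^{t+1}$ gives $\sum_t\sigma_{t+1}\le c\sum_t\Gamma_t<\infty$. So $I_0$ is empty exactly when such a pair exists. $\square$

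### Proof of Theorem 4

We now use problem (9), the minimal splitting, and the hypotheses of Theorem 4. All constants in $O(\cdot)$ are absolute, and $\varepsilon$ is sufficiently small. The symbol $\Delta$ denotes the change from $t$ to $t+1$. Put

$$\tau=\rho\varepsilon,\qquad\zeta^t=y_1^t+y_2^t,\qquad\eta^t=y_1^t-y_2^t-1\in[-3,1],$$

$$\kappa_1(\eta)=5+|1+\eta|,\qquad\kappa_2(\eta)=2+|1+\eta|.$$

**Lemma A.4.** *For every inner iterate $X=X^{t,k}$, with $G=X_1+X_2-2+\zeta^t$,*

$$|\zeta^t|\le32\varepsilon,\qquad|G|\le5\varepsilon,\qquad|X_3-1|\le\varepsilon. \tag{A.11}$$

*Moreover, $|\Delta\eta|\le126\tau$, and the gradient $g=\nabla\Phi_t(X)$ and the numerator satisfy*

$$g_1=G+\varepsilon\eta^t+O(\varepsilon^2),\quad g_2=G-\varepsilon\eta^t+O(\varepsilon^2),\quad n_j=\kappa_j(\eta^t)+O(\varepsilon)\ \ (j=1,2). \tag{A.12}$$

*Proof.* Initially $|\zeta^0|\le3\varepsilon$, so (A.11) holds. Assume it holds up to the current inner iterate. Then all pixel values so far are less than $3$.

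Formula (A.2) gives the two gradient expansions and $g_3=(X_3-1)/\varepsilon+O(\varepsilon)$. Since $\rho C^t=y^t+O(\rho)$, formula (4) gives $n_j=b_j+|y_1^t|+|y_2^t|+O(\varepsilon)$ for $j=1,2$. Here $b_1=5+O(\varepsilon)$, $b_2=2-\varepsilon$, and $|y_1^t|+|y_2^t|=\max(|\zeta^t|,|1+\eta^t|)$. This proves (A.12).

From $d\ge QX$ and (A.12), we have $X_1+X_2\le d_j\le8$ for $j=1,2$. Thus $\theta=X_1/d_1+X_2/d_2$ lies in $[\frac18,1]$. Since $|g_j-G|\le4\varepsilon$ for $j=1,2$, the next inner iterate satisfies

$$|G^+|\le(1-\theta)|G|+4\theta\varepsilon\le5\varepsilon-\varepsilon/8.$$

Similarly, $\theta_3=X_3/(\varepsilon d_3)\in(0,1]$, and

$$X_3^+-1=(1-\theta_3)(X_3-1)+\theta_3O(\varepsilon^2).$$

So inner steps preserve (A.11).

For the outer step, note that

$$(RX)_i+\zeta^t=G-2(X_3-1)\pm\varepsilon(X_1-X_2)$$

has absolute value at most $10\varepsilon$. This bound passes to averages. By (A.2), each outer step so far, including the present one, changes $\zeta$ by $O(\tau)$, hence by at most $\varepsilon/8$. This preserves the bound on $G$ and gives

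$$|(2r^{t+1}-r^t)_i+\zeta^t|\le31\varepsilon\qquad(i=1,2).$$

If $\zeta^t\ge31\varepsilon$, neither component of $y$ increases. If $\zeta^t\le-31\varepsilon$, neither decreases. Therefore $|\zeta^{t+1}|\le32\varepsilon$. The last display also gives $|\Delta y_i|\le63\tau$, so $|\Delta\eta|\le126\tau$. $\square$

To measure how small the first two pixels are, define

$$w_j^t=\frac\rho{K_t}\log\frac3{X_j^t}\ge0\quad(j=1,2),\qquad z^t=\kappa_2(\eta^t)w_2^t-\kappa_1(\eta^t)w_1^t.$$

Since $X_1^t+X_2^t=2+O(\varepsilon)$, one of $w_1^t,w_2^t$ is $O(\rho)$. Omitting the index $t$, we have

$$w_2=z_+/\kappa_2+O(\rho),\qquad w_1=z_-/\kappa_1+O(\rho). \tag{A.13}$$

**Lemma A.5.** *If $|z^t|\le1$ or $|z^{t+1}|\le1$, then*

$$\Delta z=-2\tau\eta+(w_2-w_1)\,\Delta|1+\eta|+O(\tau\varepsilon)=O(\tau). \tag{A.14}$$

*If $|z^t|\le1$ and $|\eta^t|\le\frac14$, then*

$$\begin{aligned}\Delta z&=\tau\Big(-2\eta+\frac{4z_+}{3+\eta}+\frac{4z_-}{6+\eta}+O(\varepsilon)\Big),\\ \Delta\eta&=\tau\big(4\operatorname{sgn}z+O(\varepsilon)\big)\qquad\text{provided }|z|\ge\varepsilon.\end{aligned} \tag{A.15}$$

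*Proof.* By (A.12), each inner step satisfies $\log(X_j/X_j^+)=g_j/\kappa_j+O(\varepsilon^2)=O(\varepsilon)$ for $j=1,2$. If $\bar g_j$ is the mean of $g_j$ over the $K_t$ steps, then

$$\frac{K_{t+1}}{K_t}w_j^{t+1}-w_j^t=\frac{\rho\bar g_j}{\kappa_j}+O(\tau\varepsilon)=O(\tau).$$

Also $K_{t+1}/K_t=1+O(\tau\varepsilon)$. Under the first hypothesis, $w_j^t$ and $w_j^{t+1}$ are therefore $O(1)$, and $\kappa_j\Delta w_j=\rho\bar g_j+O(\tau\varepsilon)$. Since $\bar g_2-\bar g_1=-2\varepsilon\eta+O(\varepsilon^2)$, this proves (A.14).

If $|\eta|\le\frac14$, then $y^t$ is well inside the box, and the projection in (A.2) is inactive. Hence

$$\Delta|1+\eta|=\Delta\eta=2\tau\big(2(Z_1^{t+1}-Z_2^{t+1})-(Z_1^t-Z_2^t)\big).$$

Suppose $z\ge\varepsilon$. Then $w_2\ge\varepsilon/7$. Every iterate entering $Z^t$ or $Z^{t+1}$ is at most $K_t$ steps from $X^t$, so its second pixel is at most

$$3\exp\Big(-\frac{K_t\varepsilon}{7\rho}+O(K_t\varepsilon)\Big)\le3e^{-1/(8\varepsilon)}\le\varepsilon.$$

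Thus $Z_1-Z_2=2+O(\varepsilon)$ at both times. The case $z\le-\varepsilon$ is the same with the pixels exchanged. This proves the formula for $\Delta\eta$.

The formula for $\Delta z$ now follows from (A.13) and (A.14). When $|z|<\varepsilon$, the terms containing $z_\pm$ are absorbed in the error. $\square$

*Proof of Theorem 4.* Let $\alpha=|z|+\eta^2/4$. We first show that $\alpha^t\ge1/400$ for all $t$. Define

$$\Psi_0=\Big(1-\frac\eta4\Big)|z|+\frac{\eta^2}4-\frac{\eta^3}{24}-\frac{\eta z}{40},\qquad\Psi=\Psi_0-\lambda\eta\,\chi(z),$$

where $\chi$ is the projection onto $[-2\varepsilon,2\varepsilon]$ and $\lambda$ is an absolute constant chosen below. For $|\eta|\le\frac14$, we have $0.9\alpha\le\Psi_0\le1.1\alpha$.

Consider a time at which $1/400\le\alpha\le1/100$. Then (A.15) applies. Both $\Delta z$ and $\Delta\eta$ are $O(\tau)$, so $\Delta\Psi_0\ge-c_0\tau$ for an absolute constant $c_0>0$. Set $\lambda=200c_0$.

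Write $\Delta\chi=\vartheta\,\Delta z$ with $\vartheta\in[0,1]$. Since $\tau\le\varepsilon^3$, we may take $\vartheta=1$ if $|z|\le\varepsilon$ and $\vartheta=0$ if $|z|\ge3\varepsilon$. By (A.15),

$$\Delta(-\lambda\eta\chi)=\lambda\tau\big(2\vartheta\eta^2+O(\varepsilon)\big). \tag{A.16}$$

If $|z|<\varepsilon$, then $\eta^2\ge1/200$, and so $\Delta\Psi\ge\tau(c_0-O(\varepsilon))>0$.

If $|z|\ge\varepsilon$, the sign of $z$ does not change during the step. Taylor expansion and (A.15) give

$$\frac{\Delta\Psi_0}\tau=\frac{\eta^2}{20}+O(\varepsilon)+|z|\cdot\begin{cases}\dfrac{1-2\eta}{3+\eta}-\dfrac1{10}\Big(1+\dfrac\eta{3+\eta}\Big),&z>0,\\[3mm]\dfrac{2+2\eta}{6+\eta}-\dfrac1{10}\Big(1+\dfrac\eta{6+\eta}\Big),&z<0.\end{cases}$$

For $|\eta|\le\frac14$, both coefficients of $|z|$ are at least $\frac2{13}-\frac{14}{130}>\frac1{40}$. With (A.16), this gives $\Delta\Psi\ge\tau(\alpha/40-O(\varepsilon))>0$. Thus $\Psi$ increases whenever $1/400\le\alpha\le1/100$.

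Initially $\eta^0=-1+O(\varepsilon)$, so $\alpha^0>1/100$. Suppose $t_2$ is the first time with $\alpha<1/400$, and let $t_1$ be the last earlier time with $\alpha>1/100$. By Lemmas A.4 and A.5, $\alpha^{t_1+1}\ge1/100-O(\tau)$. Since $\Psi$ increases from time $t_1+1$ to time $t_2$,

$$\frac{0.9}{100}-O(\varepsilon)\le\frac{1.1}{400}+O(\varepsilon),$$

which is false for small $\varepsilon$. Hence $\alpha^t\ge1/400$ for all $t$.

Now suppose $|z^t|\le1/800$ for all large $t$. Then $|\eta^t|\ge0.07$, and $\eta^t$ keeps one sign because its steps are small. By (A.13) and Lemma A.4, the term $(w_2-w_1)\Delta|1+\eta|$ in (A.14) has absolute value at most

$$126\tau\big(1/1600+O(\rho)\big)\le0.08\tau.$$

So $z^t$ moves in one direction by at least $\tau/20$ at every step, which contradicts its boundedness.

Therefore $|z^t|>1/800$ infinitely often. Since $\kappa_1,\kappa_2\le7$, at those times $\max(w_1^t,w_2^t)>1/5600$. By the definition of $w_j^t$, this is the asserted bound. $\square$

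## References

[1] Y. Teng, H. Sun, C. Guo, and Y. Kang, "ADMM-EM method for $L_1$-norm regularized weighted least squares PET reconstruction," *Computational and Mathematical Methods in Medicine*, 2016.

[2] K. Ote, F. Hashimoto, Y. Onishi, R. Ota, M. Toussaint, and F. Loignon-Houle, "Multi-kernel TOF-PET image reconstruction using ADMM," arXiv:2605.29195.

[3] H. Ran et al., "Manifold-constrained PET reconstruction with learned flow-matching priors," arXiv:2608.29158.

[4] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

[5] K. Bredies and H. Sun, "A proximal point analysis of the preconditioned alternating direction method of multipliers," *Journal of Optimization Theory and Applications*, vol. 173, pp. 878–907, 2017.

[6] Y. Liu, Y. Xu, and W. Yin, "Acceleration of primal-dual methods by preconditioning and simple subproblem procedures," arXiv:1811.08937.

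[7] J. Chen and I. Loris, "On starting and stopping criteria for nested primal-dual iterations," arXiv:1806.07677.

[8] M. E. Daube-Witherspoon and G. Muehllehner, "An iterative image space reconstruction algorithm suitable for volume ECT," *IEEE Transactions on Medical Imaging*, vol. 5, pp. 61–66, 1986.

[9] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra and Its Applications*, vol. 130, pp. 25–42, 1990.

[10] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal–dual algorithm," *Mathematical Programming*, vol. 159, pp. 253–287, 2016.

[11] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness," arXiv:2211.08043.

[12] F. Orabona, "Last-iterate convergence of optimistic multiplicative weight update," arXiv:2606.11773.

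[13] "Optimistic multiplicative weights in zero-sum games: linear convergence and sharp optimism thresholds," arXiv:2612.48891.

[14] D. Hou and K.-C. Toh, "A logarithmic-dual-update Bregman ADMM for optimal transport," arXiv:2610.08087.

[15] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
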